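# Logarithmic disturbance energy overturns almost global PID attitude control of a triaxial body on SO(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric PID laws stabilize an attitude from almost all initial states, and the exceptional trajectories are usually dismissed as a null set. This article shows that they cannot be dismissed in long-run averages. Consider a body with three distinct principal moments of inertia, a constant attitude command, and a geometric PID law that leaves the gyroscopic torque uncancelled and satisfies a damping condition ensuring almost global stability. Take any one trajectory under any bounded disturbance torque. The disturbance can be altered on a set of times of measure $O(\log T)$ in $[0,T]$ so that, outside these times, almost every trajectory converges to the chosen one. In particular, one bounded open-loop torque of energy $O(\log T)$ holds almost every trajectory near a $180^\circ$ error for a fraction of time tending to one. A bounded torque of energy $o(\log T)$ cannot do this. For arbitrary inertia, no smooth, almost globally stabilizing, ultimately bounded loop that is static or has this type of integrator admits an almost global RMS gain. An arbitrarily small random dither restores such a gain, with probability one, for disturbances with a given bound.

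## 1. Introduction

Proportional-integral-derivative (PID) laws for rigid body attitude are often designed directly on $\mathrm{SO}(3)$, which avoids coordinate singularities and the ambiguity of quaternions [3]. Continuous time-invariant feedback cannot make one attitude globally asymptotically stable [2]. The usual goal is therefore almost global stability, in which the undesired equilibria attract only a null set. Geometric PD laws with this property go back to Koditschek [4], and integral action was added in different ways in [5–7]. Eslamiat, Wang and Sanyal [1] proposed a PID-type law that leaves the gyroscopic torque uncancelled, and studied its response to bounded time-varying disturbance torques.

Their study raises a basic question: does a null set of bad trajectories remain negligible when the loop is disturbed? A small perturbation tailored to the state, or to one initial condition, can prevent convergence [10, 11]. A disturbance that depends on time alone must act on all initial states at once, and here the strongest known results are positive. Angeli [8] introduced almost global input-to-state stability. Angeli and Praly [9] established it for ultimately bounded systems with a suitable Lyapunov function and isolated, exponentially unstable undesired equilibria. For such systems, each disturbance of small amplitude leaves almost every trajectory near the target. However, $H_\infty$ design (see [12] for $\mathrm{SO}(3)$) measures disturbances by their energy or root-mean-square (RMS) value. I know of no earlier result that decides whether an RMS bound can hold from almost every initial state.

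This article answers that question for a constant attitude command.

- **Theorem 1** treats a triaxial body under a class of almost globally stabilizing, ultimately bounded laws with minimal linearization and no gyroscopic cancellation. Any trajectory along which the mean divergence is negative can be imposed on almost all initial states by $O(\log T)$ pulses. Positive mean divergence makes this impossible.
- **Theorem 2** applies this to PID laws, including that of [1], under an explicit damping condition. It shows that $\log T$ is the exact order of the energy needed to impose an undesired equilibrium.
- **Theorems 3 and 4** allow any inertia and any smooth torque, with the same type of integrator and the same stability and boundedness assumptions. Deterministic laws have no almost global RMS gain, while a random dither provides one on each amplitude-bounded class of disturbances.

The pulses are bounded but are not claimed to be small, so there is no conflict with [9].

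Several ideas come from earlier work. A negative trace is the classical condition for stabilizing a linear system by persistent parametric vibration [13] or noise [14]. Lowering Lyapunov exponents by exchanging expanding and contracting directions is the technique of Mañé and Bochi; see [15]. Lemma 1 uses the Lie saturation method of Jurdjevic and Kupka [16], and the volume argument is in the spirit of Rantzer [17]. The new ingredient is that the gyroscopic term lets an *additive* torque prescribe, up to a scalar, the whole derivative of the closed-loop flow. The pulses that do so can then be spaced geometrically and made to act on almost all initial states.

Section 2 formulates the problem, and Section 3 derives the variational equation. Section 4 proves the main result and applies it to PID laws. Section 5 treats other smooth laws and random dither. Section 6 concludes.

## 2. Problem Formulation

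### 2.1 Attitude dynamics

Let $R\in\mathrm{SO}(3)$ be the attitude, $\omega$ the body angular velocity and $J=J^T>0$ the inertia. The body is *triaxial* if $J$ has three distinct eigenvalues. For a constant command $R_d$, the attitude error is $Q=R_d^TR$, and its rotation angle is $\theta(Q)\in[0,\pi]$. With $a^\times b=a\times b$,

$$\dot Q=Q\omega^\times,\qquad J\dot\omega=J\omega\times\omega+\tau+D. \tag{1}$$

A *disturbance* $D$ is a bounded measurable function of time alone.

### 2.2 Control laws

We consider laws of the form

$$\tau=h(Q,z)-K_D\omega, \tag{2}$$

$$\dot z=f(Q,z)+B\omega . \tag{3}$$

Here $z\in\mathbb R^n$, the maps $h,f$ are smooth and vanish at $(I,0)$, and $K_D,B$ are constant matrices with $\operatorname{rank}B=n$. Static feedback is the case $n=0$.

The main example uses $K=\operatorname{diag}(k_1,k_2,k_3)$ with distinct $k_i>0$, and

$$\Psi(Q)=\operatorname{tr}K(I-Q),\qquad S(Q)=\sum_i k_i\,(Q^Te_i)\times e_i ,$$

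so that $\dot\Psi=S^T\omega$. The geometric PID law is

$$\tau=z-k_PS(Q)-k_D\omega,\qquad \dot z=-K_I\big(\omega+cS(Q)\big), \tag{4}$$

with $k_P,k_D,c>0$ and $K_I=K_I^T>0$. The law of [1] is (4) with $z=k_IF_I$, $K_I=k_Ik_DJ^{-1}$ and $c=k_P/k_D$. The integrator of [5] has the same form with scalar $K_I$.

### 2.3 Stability and RMS gain

The state is $x=(Q,z,\omega)\in\mathcal X=\mathrm{SO}(3)\times\mathbb R^n\times\mathbb R^3$, of dimension $N=6+n$. The target is $x_0=(I,0,0)$. Distance and volume refer to the product metric, for which $\operatorname{dist}(x,x_0)^2=\theta^2+|z|^2+|\omega|^2$. The following properties are verified for (4) in Lemma 5.

**(A1)** For $D=0$, the equilibrium $x_0$ is locally exponentially stable and its basin has full measure.

**(A2)** For each $\gamma$ there is a compact set $\mathcal A_\gamma$ such that, whenever $|D|\le\gamma$, every solution exists for all $t\ge0$ and lies in $\mathcal A_\gamma$ for all large $t$.

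The loop has an *almost global RMS gain* if, for each bound on $|D|$, there is $\Gamma$ such that every disturbance with that bound satisfies

$$\limsup_{T\to\infty}\frac1T\int_0^T\operatorname{dist}(x,x_0)^2dt\le\Gamma^2\limsup_{T\to\infty}\frac1T\int_0^T|D|^2dt \tag{5}$$

for almost every initial state. The exceptional set may depend on $D$, as in [8].

## 3. Variations of the error dynamics on TSO(3)

Write a tangent vector as $\delta Q=\eta^\times Q$, $\delta z=\zeta$, $\delta\omega=\xi$. These components form an orthonormal frame, and all derivatives of flow maps are expressed in it. For a fixed signal $D$, the vector $(\eta,\zeta,\xi)$ obeys the linear equation with matrix $A(Q,z)+\tilde L(\omega)$, where

$$A=\begin{bmatrix}0&0&Q\\ f_\eta&f_z&B\\ J^{-1}h_\eta&J^{-1}h_z&-J^{-1}K_D\end{bmatrix},\qquad \tilde L(\omega)=\begin{bmatrix}0&0\\0&L(\omega)\end{bmatrix},$$

and $L(\omega)\xi=J^{-1}(J\xi\times\omega+J\omega\times\xi)$.

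In principal axes, put $a_1=(J_2-J_3)/J_1$ and define $a_2,a_3$ cyclically. With matrix units $E_{ij}$,

$$L(e_1)=a_2E_{23}+a_3E_{32},\quad L(e_2)=a_1E_{13}+a_3E_{31},\quad L(e_3)=a_1E_{12}+a_2E_{21}.$$

Thus $[L(e_1),L(e_2)]=a_3(a_2E_{21}-a_1E_{12})$. For a triaxial body all $a_i$ are nonzero, so this bracket and $L(e_3)$ span $E_{12}$ and $E_{21}$. By cyclic symmetry, **the matrices $L(e_i)$ generate $\mathfrak{sl}_3(\mathbb R)$.**

Since $L$ is traceless, the divergence of the closed loop is

$$\Delta(x)=\operatorname{tr}A=\operatorname{tr}f_z-\operatorname{tr}(J^{-1}K_D).$$

By Liouville's formula, the Jacobian determinant of the flow along a solution is $\exp\int\Delta\,dt$. For (4), $\Delta=-k_D\operatorname{tr}J^{-1}$ is a negative constant.

Partition $A_0=A(I,0)$ into blocks $A_{ij}$, $i,j\in\{1,2\}$, according to the splitting $((\eta,\zeta),\xi)$. Our last assumption says that the linearized map from angular velocity to control torque is minimally realized.

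**(A3)** The pair $(A_{11},A_{12})$ is controllable and the pair $(A_{21},A_{11})$ is observable.

We use two standard results on a family of smooth vector fields [18, 19].

- *Chow's theorem.* If the family is symmetric and its Lie algebra has full rank everywhere on a connected manifold, any two points are joined by a concatenation of its trajectories.
- *Krener's theorem.* If its Lie algebra has full rank at a point, the set reachable from that point within any given neighbourhood has nonempty interior.

## 4. Main Result

Let $\mathfrak s\subset\mathfrak{gl}_N$ consist of the matrices $\operatorname{diag}(0,Z)$ with $Z\in\mathfrak{sl}_3$.

**Lemma 1.** *Assume (A3). Let $W\subset\mathfrak{gl}_N$ be a closed convex cone that contains $\mathfrak s$ and a matrix $\pm A_0+\beta I$. Suppose that $e^ZWe^{-Z}\subset W$ whenever $\pm Z\in W$. Then $\mathfrak{sl}_N\subset W$.*

*Proof.* Assumption (A3) is unchanged when $A_0$ is negated, so take the plus sign. The subspace $\mathfrak e=W\cap(-W)$ is invariant under conjugation by its own exponentials, so it is a Lie algebra. Also $W+\mathfrak e=W$.

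Subtract an element of $\mathfrak s$ from $A_0+\beta I$ and conjugate by $\operatorname{diag}(I,g)$. This gives

$$\begin{bmatrix}P&A_{12}g^{-1}\\ gA_{21}&\alpha I\end{bmatrix}\in W\qquad\text{for all }g\in \mathrm{SL}(3),$$

where $P=A_{11}+\beta I$ and $\alpha$ is a scalar.

Take $g=U\operatorname{diag}(s^2,s^{-1},s^{-1})V^T$ with $U,V\in\mathrm{SO}(3)$. Divide by $s^2$ and let $s\to\infty$. Only the lower left block $uv^TA_{21}$ survives, where $u,v$ are arbitrary unit vectors. Hence $\mathfrak e$ contains every matrix whose only nonzero block is a lower left block $MA_{21}$, with $M\in\mathbb R^{3\times3}$. Exchanging $g$ and $g^{-1}$ gives all upper right blocks $A_{12}M$. It follows that $\bar A=\operatorname{diag}(P,\alpha I)\in W$.

Suppose $Z\in\mathfrak e$ has only a lower left block, equal to $C$. Then $e^{sZ}\bar Ae^{-sZ}=\bar A+sZ'$, where $Z'$ has only the lower left block $C(P-\alpha I)$. Dividing by $|s|$ and letting $s\to\pm\infty$ gives $Z'\in\mathfrak e$. So $\mathfrak e$ contains all lower left blocks $MA_{21}A_{11}^k$. By observability, it contains every lower left block. Controllability gives every upper right block in the same way. These blocks generate $\mathfrak{sl}_N$. ∎

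**Lemma 2.** *Let the body be triaxial and assume (A3). For each compact $\mathcal K\subset\mathcal X$ there are a number $\gamma$ and a compact set $\mathcal K'$ with the following property. For all $x,y\in\mathcal K$ and $U\in\mathrm{SO}(N)$, some $D$ on $[0,1]$ with $|D|\le\gamma$ steers $x$ to $y$ inside $\mathcal K'$, and the derivative of its time-one map at $x$ is a positive multiple of $U$.*

We call such a $D$ a *pulse*.

*Proof.* Put $\hat A=A+(1-\Delta/N)I$. On $\mathcal X\times\mathrm{GL}^+(N)$ consider the system

$$\dot Q=Q\omega^\times,\quad \dot z=f+B\omega,\quad\dot\omega=u,\quad\dot\Phi=\big(\hat A+\tilde L(\omega)\big)\Phi \tag{6}$$

with control $u$. Each trajectory of (6) is produced in (1)–(3) by the time signal $D=Ju-J\omega\times\omega-\tau$, evaluated along that trajectory. If $\Phi(0)=I$, the derivative of the flow for this signal is a positive multiple of $\Phi$. Moreover $\det\Phi(t)=e^{Nt}$, so $\Phi$ also records elapsed time. It therefore suffices to steer $(x,I)$ to $(y,eU)$ with uniform bounds.

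Write $a\rightsquigarrow b$ if $b$ lies in the closure of the set reachable from $a$ in (6). This relation is transitive, because solutions depend continuously on initial data.

*Step 1: fast motions.* The triples $(e_i^\times,Be_i,L(e_i))$ generate the Lie algebra $\mathfrak{so}_3\oplus\mathbb R^n\oplus\mathfrak{sl}_3$, with either sign convention for the bracket in each factor. Indeed, the derived algebra of the algebra they generate lies in $\mathfrak{so}_3\oplus\mathfrak{sl}_3$ and projects onto both factors. Its intersection with $\mathfrak{sl}_3$ is an ideal, which is nonzero by dimension. So the derived algebra is the whole sum. The factor $\mathbb R^n$ follows from $\operatorname{rank}B=n$.

By Chow's theorem, the driftless system $\dot G=G\bar\omega^\times$, $\dot b=B\bar\omega$, $\dot g=L(\bar\omega)g$ reaches any $(G,b,g)\in\mathrm{SO}(3)\times\mathbb R^n\times\mathrm{SL}(3)$ from the identity with piecewise constant $\bar\omega$.

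Use $\omega(t)=\epsilon^{-1}\bar\omega(t/\epsilon)$ in (6). The terms $f$ and $\hat A$ then contribute $O(\epsilon)$. Next approximate $\omega$ in $L^1$ by a continuous piecewise linear function with prescribed end values. This gives

$$(x,\Phi)\rightsquigarrow\big(y,\operatorname{diag}(I,g)\Phi\big)\qquad\text{for all }x,y\in\mathcal X,\ g\in\mathrm{SL}(3). \tag{7}$$

*Step 2: approximate steering.* The set $\mathcal S=\{M:(x_0,I)\rightsquigarrow(x_0,M)\}$ is a closed semigroup, since (6) is invariant under right multiplication of $\Phi$. Let

$$W=\{Z:e^{sZ}\in\mathcal S\text{ for all }s\ge0\}.$$

By the Lie product formula, $W$ is a closed convex cone, and it has the conjugation property of Lemma 1. It contains $\mathfrak s$ by (7). It contains $\hat A(I,0)$, as one sees by resting at $x_0$.

Lemma 1 gives $\mathrm{SL}(N)\subset\mathcal S$. Since $\operatorname{tr}\hat A>0$, the set $\mathcal S$ contains every matrix of determinant at least one. Together with (7), this shows that $(x,\Phi)\rightsquigarrow(y,\Phi')$ whenever $\det\Phi'\ge\det\Phi$. The same argument applies to the time-reversed system, with the inequality reversed.

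*Step 3: rank.* The Lie algebra of (6) contains the fields $\partial/\partial\omega_i$ and their brackets with the drift. These brackets are the fields of the driftless system in Step 1. So the algebra spans all directions in $\mathcal X$, and it contains the fields $(0,Z\Phi)$ for $Z\in\mathfrak s$.

Every field in the algebra has the form $(b(x),Z(x)\Phi)$. The values $Z(x_0)$ of those fields with $b(x_0)=0$ form a Lie subalgebra of $\mathfrak{gl}_N$. This subalgebra contains $\mathfrak s$ and $\hat A(I,0)$, so it equals $\mathfrak{gl}_N$ by Lemma 1. Thus the rank is full at $a_*=(x_0,e^{1/2}I)$.

*Step 4: exact steering.* Let $O$ be a relatively compact neighbourhood of $a_*$ on which $1<\det\Phi<e^N$. Apply Krener's theorem in both time directions, with $|u|\le1$. It gives nonempty open sets $O^-,O^+\subset O$ such that every point of $O^-$ can be steered to $a_*$, and $a_*$ to every point of $O^+$, within $O$.

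By Step 2, some input steers $(x,I)$ into $O^-$, and the same input works for nearby $x$. Likewise, some input reaches $(y,eU)$ from a point of $O^+$, and it works for nearby $(y,U)$. By compactness, finitely many inputs cover all $x,y,U$. Concatenation gives the required trajectory, with uniform bounds on the input and the state. ∎

*Remark 1.* If $\Phi$ is omitted, Steps 1, 3 and 4 use neither triaxiality, nor (A3), nor the form (2) of the torque. So, for any inertia and any smooth torque $\tau(x)$, a bounded $D$ steers any state of (1), (3) to any other in finite time. Also, the brackets of the closed-loop field with $\partial/\partial\omega_i$ project onto the $(Q,z)$ fields of Step 1. Hence Krener's theorem applies at every state with inputs $|D|\le\delta$, for every $\delta>0$.

The next lemma uses a fixed number of pulses to spread volume contraction almost evenly over all directions, on an interval of any length.

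**Lemma 3.** *Let the body be triaxial and assume (A3). Let $x^*$ be a bounded solution for a disturbance $D^*$, and let $\sigma>0$. There are constants $\gamma,p,\ell_0,b$ with the following property. On any interval $\mathcal I\subset[0,\infty)$ of length $\ell\ge\ell_0$, one can replace $D^*$ on $p+1$ unit subintervals by pulses bounded by $\gamma$, so that every solution starting at distance $\rho\le e^{-b\ell}$ from $x_0$*

1. *stays within $e^{b\ell}\rho$ of $x^*$ outside these subintervals, and*
2. *ends within $\lambda\rho$ of $x_0$, where $\lambda=\exp\big(\frac1N\int_{\mathcal I}\Delta(x^*)\,dt+\sigma\ell\big)$.*

*Proof.* Apply Lemma 2 to a compact set containing $x_0$ and the range of $x^*$. Divide $\mathcal I$ into $p$ equal pieces, and take $\ell_0\ge3p$. Place a pulse in the first time unit of each piece and in the last time unit of $\mathcal I$.

The first pulse leads from $x_0$ to $x^*$. The intermediate pulses leave $x^*$ and rejoin it one time unit later. The last pulse returns to $x_0$. This defines a nominal solution that equals $x^*$ outside the pulses.

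Let $\Phi_1,\dots,\Phi_p$ be the derivatives of the flow over the stretches between pulses. They do not depend on the pulses. Their condition numbers are at most $\kappa=e^{C\ell/p}$, where $C$ is independent of $p$ and $\ell$.

We choose the rotations $U_j$ of the pulses so that every product $\Phi_jU_j\cdots\Phi_1U_1$ has condition number at most $\kappa$. Suppose the previous product has singular values $s_1\le\dots\le s_N$, and $\Phi_j$ has singular values $r_1\ge\dots\ge r_N$. Let $U_j$ map the left singular vectors of the former to the right singular vectors of the latter, in this order. Change one sign if necessary to obtain $\det U_j=1$. The new singular values are $s_ir_i$. For $i<k$,

$$\frac{s_ir_i}{s_kr_k}=\frac{s_i}{s_k}\cdot\frac{r_i}{r_k}\in[\kappa^{-1},\kappa],$$

because the first factor lies in $[\kappa^{-1},1]$ and the second in $[1,\kappa]$. For the last pulse take $U=I$.

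The derivative $M$ of the flow over $\mathcal I$ at $x_0$ therefore satisfies $\|M\|\le\kappa(\det M)^{1/N}$. Liouville's formula gives, after enlarging $C$,

$$\log\|M\|\le\frac1N\int_{\mathcal I}\Delta(x^*)\,dt+\frac{C\ell}{p}+C(p+1).$$

Choose $p\ge2C/\sigma$, and then $\ell_0$ so large that $\|M\|\le\lambda/2$. Note also that $\lambda\ge e^{-C\ell}$.

By Gronwall's inequality, there is $C_1$ such that a solution starting at distance $\rho\le e^{-C_1\ell}$ stays within $e^{C_1\ell}\rho$ of the nominal one. On that ball, the second derivative of the flow map in normal coordinates at $x_0$ is bounded by $e^{C_1\ell}$. The final distance is thus at most $\lambda\rho/2+e^{C_1\ell}\rho^2$. A sufficiently large $b$ gives both claims. ∎

Under (A1), fix a local quadratic Lyapunov function $V_0$ at $x_0$ and a small sublevel set $\mathcal U=\{V_0<v\}$ on whose closure the undisturbed decay is exponential.

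**Lemma 4.** *Assume (A1), for any inertia and any smooth torque. For each compact $\mathcal A$ and each small $\delta>0$ there are signals $d_1,\dots,d_m$ on a common interval $[0,T_c]$, bounded by $\delta$, with two properties. Each keeps $\mathcal U$ invariant, and every point of $\mathcal A$ is steered into $\mathcal U$ by at least one of them.*

*Proof.* For small $\delta$, all inputs bounded by $\delta$ keep $\mathcal U$ invariant. By Remark 1, the set reachable from $x\in\mathcal A$ with such inputs has nonempty interior, so it meets the basin of $x_0$. Following such an input by zero steers $x$, and a neighbourhood of $x$, into $\mathcal U$. Take a finite subcover and extend the signals by zero to a common length. ∎

**Theorem 1.** *Let the body be triaxial, and let (1)–(3) satisfy (A1)–(A3). Let $x^*$ be any solution for any disturbance $D^*$, and put*

$$\bar\Delta=\limsup_{T\to\infty}\frac1T\int_0^T\Delta(x^*)\,dt.$$

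*(a) If $\bar\Delta<0$, there are a set $E\subset[0,\infty)$ with $|E\cap[0,T]|=O(\log T)$ and a disturbance $D$ equal to $D^*$ outside $E$, such that*

$$\operatorname{dist}\big(x(t),x^*(t)\big)\to0\qquad\text{as }t\to\infty,\ t\notin E,$$

*for all initial states in an open set of full measure.*

*(b) If $\bar\Delta>0$, then for every disturbance $D$ the initial states with $\frac1T\int_0^T\operatorname{dist}(x,x^*)\,dt\to0$ form a null set.*

*Proof.* (a) The solution $x^*$ is bounded by (A2). Choose $\sigma>0$ with $\bar\Delta<-3\sigma N$. Then $\int_0^t(\Delta(x^*)/N+3\sigma)\,dt'$ tends to $-\infty$, so it attains a maximum on every half-line. Hence there are arbitrarily large *good* times $t$, for which

$$\frac1N\int_t^{t+s}\Delta(x^*)\,dt'\le-3\sigma s\qquad\text{for all }s\ge0. \tag{8}$$

Take the constants of Lemma 3, enlarging $\gamma$ so that $\gamma\ge\max(1,\sup|D^*|)$. Apply Lemma 4 to $\mathcal A_\gamma$ with $\delta\le1$. Put $\epsilon=\min(1,\sigma/(3b))$. Fix $\rho_0\le e^{-3b\ell_0}$ such that the closed ball of radius $\rho_0$ about $x_0$ lies in $\mathcal U$.

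*Epochs.* An epoch is an interval of length at least $\ell_0$ that starts at a good time $t$. Divide it into blocks. The block starting at $t+s$ has length $\ell(s)=\ell_0+\epsilon s$, except that the last block absorbs the remainder and has length at most $3\ell(s)$. Apply Lemma 3 on each block. The first $s$ time units of the epoch contain $O(\log(2+s))$ pulses.

Suppose a solution starts the epoch at distance $\rho\le\rho_0$ from $x_0$. We claim that its distance from $x_0$ at each block boundary $t+s$ is at most $\rho e^{-2\sigma s}$. This bound is at most $e^{-3b\ell(s)}$, so Lemma 3 applies to the next block. Multiplying the factors $\lambda$ from the start of the epoch and using (8) gives the bound at the next boundary. The claim follows by induction.

Consequently the solution ends the epoch in $\mathcal U$. Outside the pulses it satisfies

$$\operatorname{dist}(x,x^*)\le e^{3b\ell(s)}\rho e^{-2\sigma s}\le e^{3b\ell_0}\rho. \tag{9}$$

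*Resets.* Choose $w$ so that undisturbed motion for a time $w$ or longer takes $\mathcal U$ into the ball of radius $\rho_0$. Choose good times $t_1<t_2<\cdots$ with $t_1$ large and $t_{i+1}\ge t_i^2$.

The $i$th reset is the interval $[t_i-T_c-w-i,\ t_i]$. On it, apply a signal $d_{j_i}$ from Lemma 4, followed by zero. The $i$th epoch runs from $t_i$ to the start of the next reset. Keep $D=D^*$ before the first reset.

Let $E$ be the union of all pulse intervals and resets. It does not depend on the indices $j_i$. For $t_i\le T<t_{i+1}$, the number of pulses up to $T$ is

$$O\Big(\log T+\sum_{k\le i}\log t_k\Big)=O(\log T).$$

The resets have total length $O(i^2)$, and $i=O(\log\log T)$. Thus $|E\cap[0,T]|=O(\log T)$.

Call a solution *captured* if it lies in $\mathcal U$ at the end of some signal $d_{j_i}$. It then starts the next epoch within $\rho_0$ of $x_0$ and ends that epoch in $\mathcal U$. So it is captured again at every later reset. Its distance from $x_0$ at time $t_i$ tends to zero, because the waiting times $w+i$ tend to infinity. By (9), it converges to $x^*$ outside $E$.

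*Choice of the indices.* Choose the $j_i$ independently and uniformly from $\{1,\dots,m\}$, and fix an initial state. Every realization of $D$ is bounded by $\gamma$, so the solution lies in $\mathcal A_\gamma$ at the start of all late resets. Whenever it does, the conditional probability of capture at that reset is at least $1/m$. By the conditional Borel–Cantelli lemma [20], it is captured with probability one.

By Fubini's theorem, there is one sequence $(j_i)$ for which almost every initial state is captured. The captured states form an open set, since $\mathcal U$ is open.

(b) Let $|D|\le\gamma$, and let $\varphi_k$ be the flow map at an integer time $k$. It is injective. So the initial states with $\varphi_k(x)\in\mathcal A_\gamma$ and $\det\varphi_k'(x)\ge k^2$ have volume at most $\operatorname{vol}(\mathcal A_\gamma)/k^2$.

By the Borel–Cantelli lemma, (A2) and Liouville's formula, almost every solution satisfies $\int_0^k\Delta(x)\,dt\le2\log k$ for all large $k$. If such a solution approaches $x^*$ in the mean, then $\bar\Delta\le0$, because $\Delta$ is Lipschitz on compact sets. ∎

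*Remark 2.* The Fubini step works for any prescribed $\sigma$-finite measure on $\mathcal X$. In particular, (a) also holds for almost every $(Q(0),\omega(0))$ when the integrator starts at zero, as it does in [1].

**Corollary 1.** *Under the assumptions of Theorem 1, suppose $\Delta<0$ everywhere, and let $\phi(x,D)$ be continuous. Suppose that, for every disturbance,*

$$\limsup_{T\to\infty}\frac1T\int_0^T\phi(x,D)\,dt\le0$$

*holds on a set of initial states of positive measure. Then it holds for every disturbance and every initial state.*

*Proof.* Given $D^*$ and $x^*$, take $D$ from Theorem 1(a). All signals are bounded and $E$ has density zero. So the time average of $\phi(x,D)-\phi(x^*,D^*)$ tends to zero for almost every initial state. Some such state belongs to the set in the hypothesis. ∎

For these loops, discarding a null set of initial states therefore does nothing to improve a long-run average guarantee.

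### 4.1 Robustness of the PID law to disturbance torque

The function $\Psi$ has four critical points, all nondegenerate: the identity and the three half turns $Q_i=2e_ie_i^T-I$ [3, 4]. Its Hessian is positive definite at $I$ and has a negative eigenvalue at each $Q_i$.

We check the assumptions directly, adapting the Lyapunov function of [5]. The stability calculation in [1] omits the term $-F_I^T(J\omega\times\omega)$ and is not used here.

**Lemma 5.** *The law (4) satisfies (A3) for all positive gains. Suppose also that*

$$k_D>2c\,\|J\|\operatorname{tr}K. \tag{10}$$

*Then (A1) and (A2) hold, the equilibria $(Q_i,0,0)$ are hyperbolic and unstable, and every solution satisfies*

$$\int_0^T(|\omega|^2+|S|^2)\,dt\le C\Big(1+\int_0^T|D|^2dt\Big), \tag{11}$$

*where $C$ depends on the initial state.*

*Proof.* Let $H$ be the Hessian of $\Psi$ at $I$. Then

$$A_{11}=\begin{bmatrix}0&0\\-cK_IH&0\end{bmatrix},\quad A_{12}=\begin{bmatrix}I\\-K_I\end{bmatrix},\quad A_{21}=J^{-1}\begin{bmatrix}-k_PH&I\end{bmatrix}.$$

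The matrix $[A_{12},\,A_{11}A_{12}]$ is invertible, and so is the matrix obtained by stacking $A_{21}$ on $A_{21}A_{11}$. This proves (A3).

The function

$$V=\tfrac12\omega^TJ\omega+cS^TJ\omega+(k_P+ck_D)\Psi+\tfrac12z^TK_I^{-1}z$$

is proper and bounded below. Its derivative is

$$\dot V=-k_D|\omega|^2-ck_P|S|^2+cS^T(J\omega\times\omega)+c\dot S^TJ\omega+(\omega+cS)^TD.$$

We have $|S|\le\operatorname{tr}K$ and $|\dot S|\le|\omega|\operatorname{tr}K$. So (10) gives $\nu>0$ with

$$\dot V\le-\nu(|\omega|^2+|S|^2)+C|D|^2. \tag{12}$$

This proves (11). For $D=0$, LaSalle's principle shows that every solution converges to one of the four equilibria.

At each equilibrium, the quadratic part $V_2$ of $V$ satisfies the linearized form of (12) with $D=0$. On a constant or periodic solution of the linearization, $\xi$ and $\eta$ must therefore vanish. The velocity equation then forces $\zeta=0$. So each equilibrium is hyperbolic.

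At a half turn, $V_2$ takes negative values and does not increase, so the linearization is not Hurwitz. The three stable manifolds of the half turns are thus null sets. The hyperbolic equilibrium $x_0$ attracts all remaining states, so it is a sink. This proves (A1).

For (A2), put $\hat z=z/\sqrt{1+|z|^2}$. Since $|\dot{\hat z}|\le|\dot z|\le C(1+|\omega|)$,

$$\tfrac{d}{dt}\big(\hat z^TJ\omega\big)\ge|z|-C(1+|\omega|^2+|D|).$$

For small $\epsilon>0$, the proper function $V-\epsilon\hat z^TJ\omega$ has derivative at most $-\frac\nu2|\omega|^2-\epsilon|z|+C(1+\gamma^2)$ when $|D|\le\gamma$. This gives (A2). ∎

For the law of [1], condition (10) reads $k_D^2>2k_P\|J\|\operatorname{tr}K$, with no restriction on $k_I>0$. The quadrotor inertia $\operatorname{diag}(0.0820,0.0845,0.1377)$ used there is triaxial.

**Theorem 2.** *Consider the PID law (4) under condition (10).*

*(a) Let the body be triaxial, and fix any of the half turns $Q_i$. There is a disturbance that vanishes outside a set $E$ with $|E\cap[0,T]|=O(\log T)$, under which almost every solution converges to $(Q_i,0,0)$ outside $E$. In particular, for almost every initial state,*

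$$\int_0^T|D|^2dt=O(\log T)\qquad\text{and}\qquad\frac1T\int_0^T\theta^2dt\to\pi^2.$$

*(b) For any inertia and any disturbance with $\int_0^T|D|^2dt=o(\log T)$, almost every solution satisfies*

$$\liminf_{T\to\infty}\frac1T\int_0^T\theta^2dt=0.$$

*Proof.* (a) Apply Lemma 5 and Theorem 1(a) with $D^*=0$ and $x^*\equiv(Q_i,0,0)$.

(b) We first bound the time spent near an undesired equilibrium. Use exponential coordinates for $Q$, together with $z$ and $\omega$. In these coordinates $D$ enters through a constant matrix, so it cancels from the difference $y$ of two solutions.

By hyperbolicity, there is a quadratic form $q$, positive definite on the unstable subspace, whose derivative along the linearization is at least $2|y|^2$. In a small convex neighbourhood $\mathcal N$ of the equilibrium, we then have $\dot q(y)\ge|y|^2\ge aq(y)$ for some $a>0$.

Suppose two solutions stay in $\mathcal N$ for a time $T$, and their initial difference lies in the unstable subspace. That difference is then at most $Ce^{-aT/2}$. By Fubini's theorem, the states that stay in $\mathcal N$ for a time $T$, from any given starting time, have volume at most $Ce^{-aT/2}$.

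Fix an integer $M$. The initial states whose solutions lie in $\mathcal N$ throughout $[M^j,M^{j+1}]$ therefore have volume at most

$$C\exp\big(|\Delta|M^j-\tfrac a2(M-1)M^j\big).$$

For large $M$ this is summable in $j$. So almost every solution spends only finitely many of these intervals entirely in the neighbourhood of an undesired equilibrium.

Take such a solution. By (11), the integrals of $|\omega|^2+|S|^2+|D|^2$ over the first $k$ intervals sum to $o(k)$. Hence they tend to zero along a subsequence of intervals.

The solution is bounded, so $\omega$ and $S$ are Lipschitz in time. They therefore tend to zero uniformly on the selected intervals, and so does $\dot z$. Integrating the velocity equation over unit subintervals shows that $z$ also tends to zero uniformly there.

On each late selected interval, the solution is thus uniformly close to a single equilibrium, which must be $x_0$. Evaluating the time average at the right endpoints gives $\liminf\frac1T\int_0^T\theta^2dt\le\pi^2/M$. Let $M\to\infty$ through the integers. ∎

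*Remark 3.* Lemma 3 needs neither (A1) nor (A2). For a triaxial body and *any* positive gains in (4), apply it to $x^*\equiv(Q_i,0,0)$ with $\sigma<|\Delta|/N$, and repeat the block periodically. For every large period $\ell$, this gives an exponentially stable periodic solution that equals $(Q_i,0,0)$ except during $p+1$ unit pulses per period. Neither $p$ nor the pulse bound depends on $\ell$.

## 5. Comparison with Other Control Laws

In this section the inertia is arbitrary. The torque (2) is replaced by any smooth function $\tau(x)$, which may cancel the gyroscopic term. The controller state, if present, still obeys (3).

### 5.1 Arbitrary smooth feedback

**Theorem 3.** *Assume (A1) and (A2). There is $\beta>0$ with the following property. For every positive function $g(T)\to\infty$ there is a disturbance whose support has measure at most $g(T)$ in $[0,T]$, and under which almost every solution satisfies*

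$$\limsup_{T\to\infty}\frac1T\,\big|\{t\le T:x(t)\notin\mathcal U\}\big|\ge\beta.$$

*In particular, the loop has no almost global RMS gain.*

*Proof.* The basin of $x_0$ is contractible and $\mathcal X$ is not [2]. So some state $y$ lies outside the basin. Its undisturbed orbit is bounded and stays at a positive distance from $\mathcal U$. By Remark 1, a bounded input of some duration $t_y$ steers $x_0$ to $y$. Let $a$ be an exponential decay rate in $\mathcal U$, and let $\Lambda>0$ bound the growth rate of perturbations near the orbit of $y$.

Fix a probability measure equivalent to volume on the initial states. Suppose $D$ has been defined up to time $s_i$. The flow carries this measure to an absolutely continuous one. By (A1), after some waiting time $w_i$ with $D=0$, all but $2^{-i}$ of its mass lies in $\mathcal U$.

Wait a further time $T_i\ge i(1+s_i+w_i)$, chosen so large that $g\ge it_y$ from then on. Apply the input leading to $y$. Then set $D=0$ for a time $aT_i/(2\Lambda)$, and let $s_{i+1}$ be the end of this interval.

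During this last interval, the solutions that had reached $\mathcal U$ stay within $Ce^{-aT_i/2}$ of the orbit of $y$. For large $i$ they are outside $\mathcal U$. The interval occupies a fraction of $[0,s_{i+1}]$ tending to $\beta=a/(a+2\Lambda)$. By the Borel–Cantelli lemma, almost every solution is among these solutions for all large $i$. Taking $g(T)=o(T)$ contradicts (5). ∎

### 5.2 Effectiveness of a random dither

The disturbances above rely on the predictability of the loop. The signals of Lemma 4 can also be used by the controller to remove that predictability.

**Theorem 4.** *Assume (A1) and (A2), and fix $\gamma>0$ and a small $\delta>0$. There are a smooth function $\chi:\mathcal X\to[0,1]$ vanishing near $x_0$, signals $d_1,\dots,d_m$ on $[0,T_c]$ bounded by $\delta$, and a constant $\Gamma$ with the following property. On the $k$th window of length $T_c$, add the torque $\chi(x)d_{j_k}(t-kT_c)$, where the $j_k$ are independent and uniform on $\{1,\dots,m\}$. Then, for every fixed disturbance with $|D|\le\gamma$ and every initial state, (5) holds with probability one.*

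*Proof.* Apply Lemma 4 to $\mathcal A=\mathcal A_{\gamma+1}$. Take $\chi=0$ on $\{V_0\le v/2\}$ and $\chi=1$ outside $\mathcal U$. For small $\delta$, the dithered loop satisfies

$$\dot V_0\le-aV_0+C|D|^2\qquad\text{on }\overline{\mathcal U} \tag{13}$$

for some $a>0$. The cutoff does not affect a solution before it reaches $\overline{\mathcal U}$. So, after extending the signals by zero, every state in $\mathcal A$ is steered into $\{V_0\le v/8\}$ by at least one signal when $D=0$.

Put $\mathcal U_0=\{V_0\le v/4\}$, and let $e_k$ be the energy of $D$ in window $k$. By Gronwall's inequality and (13), there is $\epsilon>0$ such that two facts hold whenever $e_k\le\epsilon$:

- every state in $\mathcal A$ is steered into $\mathcal U_0$ by at least one signal;
- every solution starting in $\mathcal U_0$ stays in $\mathcal U$ and ends in $\mathcal U_0$.

Let $x_k$ be the state at the start of window $k$, and let $I_k$ indicate the event $x_k\in\mathcal A\setminus\mathcal U_0$. Then

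$$\mathbb E[I_{k+1}\mid j_0,\dots,j_{k-1}]\le(1-1/m)I_k+e_k/\epsilon+\mathbf 1_{\{x_k\notin\mathcal A\}}.$$

The last term vanishes eventually, by (A2). The strong law for bounded martingale differences [20] gives, with probability one,

$$\limsup_{r\to\infty}\frac1r\sum_{k<r}I_k\le\frac m\epsilon\limsup_{r\to\infty}\frac1r\sum_{k<r}e_k. \tag{14}$$

Let $W_k=V_0(x_k)$ if $x_k\in\mathcal U$, and $W_k=v$ otherwise. For all large $k$,

$$\int_{kT_c}^{(k+1)T_c}\operatorname{dist}(x,x_0)^2dt\le C_1(W_k-W_{k+1})+C_2(e_k+I_k).$$

If $I_k=0$ and $e_k\le\epsilon$, this follows from (13). Otherwise it follows from the compactness of $\mathcal A$, for a sufficiently large $C_2$. Summing over $k$ and using (14) proves (5). ∎

## 6. Conclusion and Future Work

For a triaxial body under the PID law (4) with condition (10), every trajectory can be imposed on almost all initial states by changing the disturbance during $O(\log T)$ of the first $T$ time units. For the undesired equilibria this order is exact. Almost global stability therefore gives no protection in long-run averages beyond the worst case. The failure of an almost global RMS gain extends to all smooth loops of Section 5 that satisfy (A1) and (A2), and a small random dither removes it.

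Several questions remain open. Theorem 1 does not decide the case $\bar\Delta=0$, which cannot occur for (4). For bodies with an axis of symmetry, or laws that cancel the gyroscopic torque, only the weaker conclusion of Theorem 3 is proved. The pulse amplitude and the gain $\Gamma$ come from compactness arguments, and explicit estimates for both would be useful in design.
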